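# A Square-Root Lower Bound on the Subdata Size of Deterministic Leverage Score Selection

Claude

*Autonomous unpublished manuscript*

**Abstract** Deterministic leverage score selection takes the rows of an $n\times p$ model matrix in decreasing order of leverage. It stops once it has at least $r$ rows and their condition number is below a threshold $T>1$. For elliptical covariates it has been expected to stop at once. We show that this can fail. Let the covariates be uniform on an ellipsoid. If $p\ge2$ is fixed and $r=o(\sqrt n)$, the number of rows kept has exact order $\sqrt n$. Omitting the stopping rule makes BIC inconsistent when $\log n\ll r\ll n^{1/(p+3)}$. Thinning the output to $r\to\infty$ rows gives a larger asymptotic prediction error than uniform subsampling when $T\ge7$. If $p\to\infty$ and $p^5\log n\le r\le\sqrt n\,e^{-p/4}$, the number of rows kept is

$$\sqrt n\,\exp\Big\{-\frac p4\Big(\frac{\sqrt T-1}{\sqrt T+1}\Big)^2+o_P(p)\Big\}.$$

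In fixed dimension, $\sqrt n$ is the worst order among elliptical laws with finite fourth moments whose log-radius has a bounded density. For bounded elliptical covariates, a small random perturbation of the scores removes the obstruction.

**Keywords** Bayesian information criterion · Condition number · Elliptical distribution · Leverage score · Lower bound · Spherical spin glass

**Mathematics Subject Classification** 62K05 · 62J05 · 60B20

## 1 Introduction

When responses are expensive or the data are very large, a regression model is often selected and fitted on a small subset of the rows. The number of rows is then the main cost. A selection method should therefore be judged both by the information it retains and by whether it respects the prescribed size.

Leverage scores are a standard guide to this choice. They can serve as sampling probabilities (Ma et al., 2015), or the rows with the largest scores can be kept deterministically (Papailiopoulos et al., 2014). Other methods start from optimal design (Wang et al., 2019; Yang et al., 2026). For model discrimination, Yu and Wang (2022) proposed the algorithm LEVSS, which adds rows in decreasing order of leverage until a target size $r$ is reached and a condition number is small. Their rates for model selection and estimation depend on the sum of the $r$ largest scores, and their proofs use the bound on the condition number. They do not bound the number of rows needed to meet it.

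Elliptical covariates are regarded as the case where this does not matter. Remark 1 of Yu and Wang (2022) states, without proof, that the stopping rule is not critical for this family. Chasiotis and Karlis (2023) found the rule inactive in their simulations, and found that dropping it can help on real data. Glemser and Schwabe (2023) proved that, for a fixed sampling proportion and a known elliptical law, keeping the largest Mahalanobis distances is D-optimal. Leverage scores, however, are Mahalanobis distances computed with an estimated mean and covariance.

This work shows that the estimation error alone can determine which rows are selected. For covariates uniform on an ellipsoid, LEVSS needs of order $\sqrt n$ rows, however small $r$ is. Thus the guarantees of Yu and Wang (2022) cannot be extended to the $r$ rows of largest leverage below this size, even for bounded elliptical covariates. We obtain the limit law of the subdata size for fixed $p$ and all but countably many thresholds. We also obtain its exponential order when $p$ grows at most logarithmically with $n$. The latter addresses, for this algorithm and this family of covariates, their closing question about subdata size in growing dimension. We are not aware of earlier bounds on the stopping size for random covariates.

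Section 2 fixes the setting, and Section 3 determines the subdata size. Section 4 studies model selection and estimation with exactly $r$ rows, and gives a matching upper bound and a remedy. Section 5 evaluates the formulas, and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

Let $p\ge2$. Up to a shift, the covariate vectors are $Az_1,\dots,Az_n$, where $A$ is nonsingular and the $z_i=R_is_i$ are independent and identically distributed. The direction $s_i$ has the uniform law $\omega$ on the unit sphere and is independent of the radius $R_i\ge0$. The centered model matrix $X$ has rows $A(z_i-\bar z)$. With $\hat\Sigma=n^{-1}\sum_i(z_i-\bar z)(z_i-\bar z)^\top$, the leverage scores are

$$h_{ii}=n^{-1}(z_i-\bar z)^\top\hat\Sigma^{-1}(z_i-\bar z).$$

We order them as $h_{(11)}\ge\dots\ge h_{(nn)}$ and write $\Gamma_k$ for the indices of the $k$ largest. For an index set $\Gamma$, put

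$$K(\Gamma)=\frac1n\,\hat\Sigma^{-1/2}\sum_{i\in\Gamma}(z_i-\bar z)(z_i-\bar z)^\top\,\hat\Sigma^{-1/2}.$$

This matrix has the same eigenvalues as $U_\Gamma^\top U_\Gamma$, where $U$ contains the left singular vectors of $X$. Let $\kappa=\lambda_{\max}/\lambda_{\min}$. For a fixed threshold $T>1$, LEVSS returns $\Gamma_N$, where

$$N=\min\{k\ge r:\ \kappa(K(\Gamma_k))<T\}.\tag{1}$$

The published pseudocode has $r+1$ in place of $r$, which affects nothing below.

The responses follow a linear model with slope $\beta$ and independent $\mathcal N(0,\sigma^2)$ errors, and they are centered by the full data mean. Subdata $(X^*,Y^*)$ of size $r$, chosen without using the responses, therefore satisfy

$$Y^*=X^*\beta+e,\qquad e\sim\mathcal N\{0,\sigma^2(I-\mathbf 1\mathbf 1^\top/n)\}.\tag{2}$$

BIC minimizes $r\log(\mathrm{RSS}_S/r)+\#S\log r$ over all nonempty $S\subset\{1,\dots,p\}$. The true model $S_0$ is the support of $\beta$. It is fixed, although $\beta$ may depend on $n$.

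Our lower bounds use the Pearson type II family (Fang et al., 1990), in which $z_i$ has density proportional to

$$(1-\|z\|^2)^{\gamma-1}\quad\text{on }\|z\|<1,\qquad 0<\gamma<2\text{ fixed}.\tag{3}$$

Here $1-R^2\sim\mathrm{Beta}(\gamma,p/2)$. We put

$$d=p+2\gamma,\qquad a_n=\frac{n^{1-\gamma/2}}{\gamma\,\mathrm B(\gamma,p/2)},$$

so that $Ezz^\top=I/d$. The uniform law on an ellipsoid is the case $\gamma=1$, where $a_n=p\sqrt n/2$. We write $V\asymp_PV'$ when both $V/V'$ and $V'/V$ are bounded in probability.

## 3 Motivation and Subdata Size

Under (3), the score $h_{ii}$ is an increasing function of $\ell(z_i)$, where

$$\ell(z)=\sqrt n\{(z-\bar z)^\top(d\hat\Sigma)^{-1}(z-\bar z)-1\}=H_n(z)-\sqrt n(1-\|z\|^2).\tag{4}$$

Here $H_n(z)=z^\top G_nz+2\xi_n^\top z+c_n$, with

$$G_n=\sqrt n\{(d\hat\Sigma)^{-1}-I\},\qquad \xi_n=-\sqrt n(d\hat\Sigma)^{-1}\bar z,\qquad c_n=\sqrt n\,\bar z^\top(d\hat\Sigma)^{-1}\bar z.$$

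The polynomial $H_n$ consists entirely of estimation error. About $a_n$ rows lie within $n^{-1/2}$ of the boundary, and for these rows the two terms of (4) are comparable. The leading rows therefore gather where $H_n$ is large.

To state the results, let $f$ be a continuous function on the sphere. For $t>0$, let $u_f(t)$ be the unique solution $u$ of $\int(f-u)_+^\gamma\,d\omega=t$, and put

$$M_f(t)=\frac1t\int ss^\top\{f(s)-u_f(t)\}_+^\gamma\,\omega(ds).$$

This matrix has trace one and is unchanged when a constant is added to $f$. Let $W$ be a $p\times p$ matrix from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance one. Let $\zeta\sim\mathcal N(0,I)$ be independent of $W$. Define

$$H(s)=\sqrt{\frac d{d+2}}\,s^\top Ws+\frac2{\sqrt d}\,\zeta^\top s,\qquad \tau_T=\inf\{t>0:\kappa(M_H(t))<T\}.$$

**Theorem 1** *Assume (3), with $p$ fixed and $r=o(n^{1-\gamma/2})$. For every $T>1$, we have $0<\tau_T<\infty$ almost surely and*

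$$N\asymp_P n^{1-\gamma/2}.$$

*For all but countably many $T$, the ratio $N/a_n$ converges in distribution to $\tau_T$.*

Thus the target $r$ has no asymptotic effect on the number of responses to be measured. The uniform law gives order $\sqrt n$, and every exponent in $(0,1)$ occurs in the family (3). The next theorem gives the dependence on the dimension and the threshold. Write

$$b_T=\frac{\sqrt T-1}{\sqrt T+1}.$$

**Theorem 2** *Assume (3), with $p\to\infty$ and $p^5\log n\le r\le n^{1-\gamma/2}e^{-p/4}$. For every fixed $T>1$,*

$$N=n^{1-\gamma/2}\exp\{-pb_T^2/4+o_P(p)\}.\tag{5}$$

The constant in (5) comes from statistical physics. After scaling, $H$ is the Hamiltonian of the spherical Sherrington–Kirkpatrick model (Kosterlitz et al., 1976) with a weak external field. In that model, the states at inverse temperature $b<1$ occupy a fraction $e^{-pb^2/4+o(p)}$ of the sphere. Their covariance is essentially $\{(1+b^2)I-bW/\sqrt p\}^{-1}$, whose condition number tends to $\{(1+b)/(1-b)\}^2$. Setting this equal to $T$ gives $b=b_T$.

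These high-temperature formulas are classical; see Brennecke et al. (2022) for the covariance formula with Ising spins. The Appendix proves the versions needed here, for level sets and with the field included.

**Remark 1** As $T\to\infty$, $b_T$ increases to the critical value one. Under the assumptions of Theorem 2, no fixed threshold brings $N$ below $n^{1-\gamma/2}e^{-p/4}$.

## 4 Selection Consistency and Parameter Estimation

There are two immediate ways to enforce the size $r$. The first is to drop the stopping rule and use $\Gamma_r$. Under (3), for fixed $p$ and $r=o(n)$, we have $n\sum_{i\le r}h_{(ii)}=dr\{1+o_P(1)\}$. The rates of Yu and Wang (2022) would then suggest information of order $r$ in every direction. The actual order is

$$r_{\rm eff}=r\,(r/a_n)^{2/(p-1+2\gamma)}$$

in all directions but one.

**Theorem 3** *Assume (3), with $p$ and $A$ fixed, $r/\log n\to\infty$ and $r=o(a_n)$. Let the subdata be $\Gamma_r$.*

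1. *The largest eigenvalue of $X^{*\top}X^*$ is $\asymp_Pr$, and each of the other $p-1$ eigenvalues is $\asymp_Pr_{\rm eff}$.*
2. *If $r_{\rm eff}\min_{j\in S_0}\beta_j^2/\log r\to\infty$, BIC selects $S_0$ with probability tending to one. If $\#S_0\ge2$ and $r_{\rm eff}\|\beta\|^2/\log r\to0$, it selects $S_0$ with probability tending to zero.*
3. *Suppose that $r_{\rm eff}\to0$. Let the true model be drawn uniformly from two distinct nonempty candidates, and let its coefficients be independent $\mathcal N(0,\sigma_f^2)$ with $\sigma_f>0$ fixed. Then the error probability of every selector based on $(X,Y^*)$ is bounded away from zero.*

For the uniform law, $r_{\rm eff}\asymp r(r/\sqrt n)^{2/(p+1)}$. This decreases in $n$, so a larger full data set gives worse subdata. When $\log n\ll r\ll n^{1/(p+3)}$, BIC misses every fixed model with two or more covariates and fixed coefficients. Uniform subsampling of the same size is consistent.

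The second way, suggested by Yu and Wang (2022), is to draw a simple random sample of size $r$ from $\Gamma_N$. This restores the rate, but the constant can be poor. For the least squares estimator $\hat\beta^*$ in the widest model, define

$$\mathrm{MSPE}(\Gamma)=n^{-1}E\{\|X(\hat\beta^*-\beta)\|^2\mid X,\Gamma\}.$$

**Theorem 4** *Assume (3), with $p$ fixed, $r\to\infty$ and $r=o(a_n)$. Let $\Gamma$ and $\Gamma_{\rm u}$ be simple random samples of size $r$ from $\Gamma_N$ and from the full data, respectively. Then $\kappa(K(\Gamma))\to T$ in probability, and*

$$\frac{\mathrm{MSPE}(\Gamma)}{\mathrm{MSPE}(\Gamma_{\rm u})}\ge\frac{(p-2+T^{1/2}+T^{-1/2})^2}{p(p+2\gamma)}-o_P(1).\tag{6}$$

*For $\gamma=1$ and $T\ge7$, the constant on the right exceeds one for every $p\ge2$.*

We finally show that the orders in Theorem 1 are sharp, and that the obstruction is caused by exact ranking. It disappears if the logarithms of the scores are perturbed by more than the estimation error but by less than a constant.

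> **Algorithm 1: Perturbed Leverage Score Selection**
>
> **Input:** the matrix $X$, the size $r$, and a parameter $q>0$, for example $q=n^{1/4}$.
>
> Compute the leverage scores and draw independent standard exponential variables $E_1,\dots,E_n$.
>
> **Output:** the $r$ rows with the largest values of $\log h_{ii}+E_i/q$.

This is the selection step of priority sampling (Duffield et al., 2007) with weights $h_{ii}^q$. Let $V_k$ denote the sum of the $k$ largest $R_i^2$.

**Theorem 5** *Let the covariates be elliptical, with $p$ fixed and $0<ER^4<\infty$, and let $r=o(n)$. Suppose that one of the following holds.*

- *(a) $\Gamma=\Gamma_r$, the variable $\log R$ has a bounded density, and $r/\sqrt n\to\infty$.*
- *(b) $\Gamma=\Gamma_r$, the law is (3), and $r/a_n\to\infty$.*
- *(c) $\Gamma$ is the output of Algorithm 1, $q/\log n\to\infty$, $q=o(\sqrt n)$, and $\max_iR_i^2/V_r\to0$ in probability.*

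*Then*

$$K(\Gamma)=\frac1p\sum_{i=1}^rh_{(ii)}\,\{I+o_P(1)\}.\tag{7}$$

Every set of $r$ rows has $\operatorname{tr}K\le\sum_{i\le r}h_{(ii)}$. Hence (7) is asymptotically optimal for $\det K$, for $\lambda_{\min}(K)$ and for the MSPE. In cases (a) and (b), LEVSS stops at $N=r$ with probability tending to one. The uniform law satisfies the density condition in (a), so $\sqrt n$ is the exact worst order in that class. For bounded $R$, the last condition in (c) holds whenever $r\to\infty$.

## 5 Numerical Examples

The following numbers evaluate the formulas above and are not simulation results. We take the uniform law on an ellipsoid.

Yu and Wang (2022) use $n=500{,}000$, $p=7$ and $T=10$ in their simulations. For these values $a_n\approx2475$, which exceeds the sizes $300\le r\le1000$ that they report. The right side of (6) is about $1.14$, whereas the corresponding limit for Algorithm 1 is $p/(p+2)\approx0.78$. For $p=2$ and $T=10$, the two values are about $1.51$ and $0.5$.

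In growing dimension, the exponent $b_T^2/4$ in (5) is $1/36$ for $T=4$ and about $0.067$ for $T=10$.

## 6 Conclusion and remarks

Deterministic leverage score selection has an intrinsic minimum size for elliptical covariates of the form (3). Below that size, its ranking is governed by the error in the sample moments. The stopping rule then overruns the budget, removing the rule can destroy consistency, and thinning can lose to uniform subsampling.

These lower bounds concern exact ranking by leverage and do not apply to all selection methods, as Theorem 5 shows. Theorem 2 requires $p=O(\log n)$. Larger dimensions remain open, as do two-level covariates, for which (4) suggests the Ising version of the spin glass.

## Appendix

### A Technical details

Positive constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one. When a set $F$ depends on the data, $P(F)$ is its probability for a new point $z$, and $\#F$ is the number of sample points in it. Under (3) and for $n\ge p+2$, the scores are almost surely distinct, because their differences are nonzero rational functions of the data.

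We use two standard tools.

*Relative deviations.* Consider intersections of two sets of the form $\{g\ge0\}$, where $g$ is a polynomial of degree at most two. This class has Vapnik–Chervonenkis dimension $O(p^2)$. By Boucheron et al. (2005, Theorem 5.1), w.h.p. all its members satisfy

$$|\#F-nP(F)|\le C\{\sqrt{nP(F)\Lambda}+\Lambda\},\qquad\Lambda=p^2\log n.\tag{A.1}$$

*Yurinskii's coupling* (Pollard, 2002, Section 10.4). Consider independent centered vectors in $\mathbb R^m$ whose third absolute moments sum to $\beta_3$. Their sum can be coupled with a centered Gaussian vector of the same covariance so that the distance exceeds $3\delta$ with probability at most $CB(1+|\log B|/m)$, where $B=\beta_3m\delta^{-3}$.

**Lemma 1** *Assume (3) and $p=O(\log n)$. On a suitable probability space, there are scalars $\chi_n$ such that, in operator and Euclidean norm,*

$$G_n=\sqrt{d/(d+2)}\,W+\chi_nI+o_P(1),\qquad\xi_n=d^{-1/2}\zeta+o_P(1).$$

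*Moreover, $L_n:=\|G_n\|+2\|\xi_n\|+|c_n|=O_P(p)$.*

*Proof of Lemma 1.* Put $(G^0,\xi^0)=n^{-1/2}\sum_i(I-dz_iz_i^\top,-z_i)$. Second moments give $\|G^0\|=O_P(p)$ and $\|\xi^0\|=O_P(1)$. Since $d\hat\Sigma=I-n^{-1/2}G^0-d\bar z\bar z^\top$, the quantities $G_n-G^0$, $\xi_n-\xi^0$ and $c_n$ are all $O_P(p^2/\sqrt n)$.

Apply the coupling with $m=O(p^2)$, $\beta_3=O(p^3/\sqrt n)$ and $\delta=n^{-1/8}$. The two components are uncorrelated by symmetry, and $\xi^0$ has covariance $I/d$. For a traceless symmetric matrix $D$,

$$\operatorname{var}(d\,z^\top Dz)=\frac{2d}{d+2}\operatorname{tr}D^2,\qquad \operatorname{var}\{\operatorname{tr}(DW)\}=2\operatorname{tr}D^2.$$

This identifies the traceless part of the Gaussian matrix. □

Let $k(t)$ be the number of rows with $\ell(z_i)\ge u_{H_n}(t)$. These rows form $\Gamma_{k(t)}$. Since $u_{H_n}$ is continuous and decreasing and there are no ties, $k(t)$ increases in unit steps.

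**Lemma 2** *Assume (3) and $p=O(\log n)$, and let $k_n/(p^4\log n)\to\infty$. Uniformly over $k_n/a_n\le t\le\log n$,*

$$k(t)=ta_n\{1+o_P(1)\},\qquad \frac1{\kappa(K(\Gamma_{k(t)}))}=\frac1{\kappa(M_{H_n}(t))}+o_P(1).$$

*W.h.p., all rows in $\Gamma_{k(t)}$ satisfy $1-\|z_i\|^2\le n^{-1/4}$ and $H_n(s_i)\ge u_{H_n}(t)$.*

*Proof of Lemma 2.* Put $u=u_{H_n}(t)$ and $F=\{\|z\|\le1:\ell(z)\ge u\}$. For $z$ with direction $s$, put $y=\sqrt n(1-\|z\|^2)$. Then $|H_n(z)-H_n(s)|\le L_ny/\sqrt n$, so

$$\{y(1+L_n/\sqrt n)\le H_n(s)-u\}\subset F\subset\{y(1-L_n/\sqrt n)\le H_n(s)-u\}.$$

The definition of $u$ gives $H_n(s)-u\le2L_n+(\log n)^{1/\gamma}$. This proves the last assertion.

The beta density gives $nP(y\le w)=a_nw^\gamma\{1+O(pw/\sqrt n)\}$, and $y$ is independent of $s$. Hence the measure $nP(z\in F,\ s\in\cdot)$ has $\omega$-density

$$a_n\{H_n(s)-u\}_+^\gamma\{1+O_P(n^{-1/4})\},$$

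uniformly in $s$ and $t$. In particular, $nP(F)=ta_n\{1+O_P(n^{-1/4})\}$.

Apply (A.1) to $F$ and to $F\cap\{(a^\top z)^2\ge x\}$, for unit vectors $a$ and $0\le x\le1$. Each error is $O(\sqrt{ta_n\Lambda})=o(ta_n/p)$. This gives the formula for $k(t)$. Integrating over $x$ gives

$$\Big\|\frac1{k(t)}\sum_{i\in\Gamma_{k(t)}}z_iz_i^\top-M_{H_n}(t)\Big\|=o_P(1/p).$$

Centering by $\bar z$ and multiplying on both sides by $(d\hat\Sigma)^{-1/2}$ add an error $O_P(p/\sqrt n)$. The conclusion follows because $\lambda_{\max}(M_{H_n}(t))\ge1/p$. □

We also need an identity from the trust-region problem (Moré and Sorensen, 1983). Let $f(z)=z^\top Gz+2\xi^\top z$. Suppose that the top eigenvalue of $G$ is simple and that $\xi$ is not orthogonal to its eigenvector. There is then a unique $\lambda>\lambda_{\max}(G)$ for which $s_0=(\lambda I-G)^{-1}\xi$ has unit length, and $(\lambda,s_0)$ is continuous in $(G,\xi)$. Expanding the square gives

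$$f(s_0)-f(z)=(z-s_0)^\top(\lambda I-G)(z-s_0)+\lambda(1-\|z\|^2).\tag{A.2}$$

The coefficients of $H$ satisfy these conditions almost surely. So $H$ has a unique maximizer $s_0$ on the sphere.

*Proof of Theorem 1.* As $t\to0$, $M_H(t)\to s_0s_0^\top$. As $t\to\infty$, $M_H(t)\to I/p$. Hence $0<\tau_T<\infty$.

By Lemma 1, $H_n$ differs from $H$ on the sphere by a constant plus a uniform $o_P(1)$ term. The map $(f,t)\mapsto M_f(t)$ is continuous for the supremum norm. Lemma 2 therefore gives, uniformly on compact subsets of $(0,\infty)$,

$$k(t)/a_n=t+o_P(1),\qquad1/\kappa(K(\Gamma_{k(t)}))=1/\kappa(M_H(t))+o_P(1).\tag{A.3}$$

It remains to exclude very small sizes. Fix $\delta>0$. The directions of the rows in $\Gamma_{k(\epsilon)}$ lie in $\{H_n\ge u_{H_n}(\epsilon)\}$, and their norms tend to one. With probability arbitrarily close to one, for small $\epsilon$ and large $n$, all the vectors $(d\hat\Sigma)^{-1/2}(z_i-\bar z)$ from these rows are therefore within $\delta$ of $s_0$. Every nonempty subset of them then has condition number at least $(1-\delta)^2/\delta^2$, which exceeds $T$ for small $\delta$.

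Combining this with (A.3) and $r=o(a_n)$, we obtain w.h.p.

$$(1-\eta)\tau_{T_2}\le N/a_n\le(1+\eta)\tau_{T_1}$$

for any fixed $1<T_1<T<T_2$ and $\eta>0$. This proves the order of $N$. The monotone process $T\mapsto\tau_T$ has at most countably many fixed discontinuities, and at every other $T$ the convergence in distribution follows. □

For Theorem 2, let $\mu$ be the semicircle law on $[-2,2]$. For $|b|<1$, put $\phi_b(x)=(1+b^2-bx)^{-1}$. Substituting $x=2\cos\theta$ and expanding in Fourier series gives

$$\int\phi_b\,d\mu=1,\qquad\int x\phi_b\,d\mu=b,\qquad\int\log\phi_b\,d\mu=-b^2/2.\tag{A.4}$$

**Lemma 3** *Let $J$ be a deterministic symmetric $p\times p$ matrix and let $\eta\in\mathbb R^p$. Suppose that, as $p\to\infty$:*

- *the spectral distribution of $J$ converges to $\mu$;*
- *$\tilde J=\begin{pmatrix}J&\eta\\\eta^\top&0\end{pmatrix}$ satisfies $\limsup\|\tilde J\|\le2$;*
- *$\eta^\top(\alpha I-J)^{-1}\eta\to\int(\alpha-x)^{-1}d\mu$ for every $\alpha>2$.*

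*Put $f(s)=s^\top Js+2p^{-1/2}\eta^\top s$. Then the following hold.*

*(i) If $\kappa(M_f(t_p))\le T$ for all large $p$, then $\liminf p^{-1}\log t_p\ge-b_T^2/4$.*

*(ii) For every $b\in(0,1)$, there are $t_p$ with $p^{-1}\log t_p\to-b^2/4$ and*

$$\limsup\kappa(M_f(t_p))\le\{(1+b)/(1-b)\}^2.$$

*Proof of Lemma 3.* Write $m(u)=\int(f-u)_+^\gamma d\omega$. We first prove an upper and a lower bound for $m$.

Let $t=m(u)>0$, and let $\nu$ have $\omega$-density $(f-u)_+^\gamma/t$. Its Kullback–Leibler divergence from $\omega$ is at most $\log\{(\max f-u)^\gamma/t\}$. Multiply a direction drawn from $\nu$ by an independent radius distributed as the length of a standard normal vector. The resulting law has the same divergence from $\mathcal N(0,I)$. Its second moment matrix is $pM_f(t)$, which has trace $p$. By the maximum entropy property of the normal law, the divergence is at least $-\frac12\log\det\{pM_f(t)\}$. Thus

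$$\log t\le\tfrac12\log\det\{pM_f(t)\}+\gamma\log(\max f-u).\tag{A.5}$$

Next, let $\phi$ be continuous and positive on $\mathbb R$, with $\int\phi\,d\mu=1$ and $\int x\phi\,d\mu>u$. For $g\sim\mathcal N(0,\phi(J))$, the law of large numbers gives $f(g/\|g\|)\to\int x\phi\,d\mu$ in probability. The log likelihood ratio of this law to $\mathcal N(0,I)$, divided by $p$, tends in probability to $-\frac12\int\log\phi\,d\mu$. A change of measure gives, whenever $u_p\to u$,

$$\liminf p^{-1}\log m(u_p)\ge\tfrac12\int\log\phi\,d\mu.\tag{A.6}$$

Taking $\phi=\phi_b$ on $[-2,2]$ and letting $b\downarrow u$ shows that the left side is at least $-u^2/4$ when $0\le u<1$.

*Part (i).* Pass to a subsequence that attains the lower limit and along which $u_p=u_f(t_p)\to u\in[-\infty,2]$. If $u\le b_T$, the claim follows from the last bound and the monotonicity of $m$. We show that $u>b_T$ is impossible.

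Let $x_j$ be the eigenvalues of $J$. Let $v_j$ be the diagonal entries of $pM_f(t_p)$ in an eigenbasis of $J$. The $v_j$ average to one, and the largest is at most $T$ times the smallest. Along a further subsequence, the empirical law of $(x_j,v_j)$ converges to the law of a pair $(x,v)$.

Put $\psi(x)=E(v\mid x)$. Then $\int\psi\,d\mu=1$, and $\psi$ takes values in $[c,Tc]$ for some $c>0$. Since $\nu$ is supported on $\{f\ge u_p\}$ and $\|\eta\|=O(1)$,

$$\int x\psi\,d\mu=\lim\operatorname{tr}\{JM_f(t_p)\}\ge u.$$

By (A.5), Hadamard's inequality and Jensen's inequality,

$$\limsup p^{-1}\log t_p\le\tfrac12\int\log\psi\,d\mu.$$

Hence $\int\log\phi\,d\mu\le\int\log\psi\,d\mu$ for every $\phi$ allowed in (A.6). This extends to every measurable $\phi$ that is bounded away from zero and infinity and satisfies $\int\phi\,d\mu=1$ and $\int x\phi\,d\mu\ge u$. To see this, add $\epsilon x$, approximate in $L^1(\mu)$ by continuous functions, and renormalize.

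Now take $\phi=\psi\pm\epsilon\vartheta$, where $\vartheta$ is bounded and orthogonal to $1$ and $x$ in $L^2(\mu)$. Letting $\epsilon\to0$ gives $\int\vartheta/\psi\,d\mu=0$. So $1/\psi$ is affine. An affine function that is positive on $[-2,2]$ is a multiple of $1+b^2-bx$ for some $|b|<1$, and (A.4) gives $\psi=\phi_b$ with $b\ge u>b_T$. The ratio of the extreme values of $\psi$ is then $\{(1+b)/(1-b)\}^2>T$, a contradiction.

*Part (ii).* Choose $\alpha_p>b\lambda_{\max}(J)$ so that $Q=(\alpha_pI-bJ)^{-1}$ has trace $p$. By (A.4), $\alpha_p\to1+b^2$ and $u_p:=p^{-1}\operatorname{tr}(JQ)\to b$. Put $t_p=m(u_p)$.

Let $g\sim\mathcal N(bQ\eta,Q)$ and

$$Z=(Z_1,Z_2)=(\|g\|^2,\ g^\top Jg+2\eta^\top g).$$

The density of $g$ is proportional to $\exp(-\alpha_pZ_1/2+bZ_2/2)$, and $EZ=(p,pu_p)+O(1)$. In an eigenbasis of $J$, the coordinates of $g$ are independent, with variances bounded away from zero and infinity. The characteristic function $\Psi$ of $Z$ therefore satisfies

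$$|\Psi(\theta)|\le\prod_j\{1+c(\theta_1+\theta_2x_j)^2\}^{-1/4}\le(1+c\|\theta\|^2)^{-cp}.\tag{A.7}$$

The last step uses that $|\theta_1+\theta_2x|\ge\|\theta\|$ throughout one of the intervals $[1,2]$ and $[-2,-1]$.

For a unit vector $a$, Gaussian integration gives

$$E\{(a^\top g)^2e^{i\theta^\top Z}\}=\Psi(\theta)\{a^\top Q_\theta a+(b+2i\theta_2)^2(a^\top Q_\theta\eta)^2\},$$

where $Q_\theta=(Q^{-1}-2i\theta_1I-2i\theta_2J)^{-1}$. We have $\|Q_\theta\|\le\|Q\|$ and $\|Q_\theta-Q\|\le C\|\theta\|$. So the expression in braces equals $a^\top Q'a+O(\|\theta\|+\|\theta\|^2)$, where

$$Q'=Q+b^2Q\eta\eta^\top Q.$$

Let $\pi$ be the density of $Z$, and let $\pi_a$ be the density of the measure $E\{(a^\top g)^2;Z\in\cdot\}$. By (A.7) and Fourier inversion, both are bounded and continuous, and uniformly in $a$,

$$\sup|\pi_a-(a^\top Q'a)\pi|=O(p^{-3/2}).\tag{A.8}$$

By Lyapunov's theorem, $p^{-1/2}(Z-EZ)$ has a normal limit. Its covariance $2\int\phi_b^2\,(1,x)^\top(1,x)\,d\mu$ is nonsingular. Dominated convergence in the inversion formula, justified by (A.7), shows that $p\,\pi(p,pu_p+y)$ tends to a positive constant for each fixed $y$.

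On the sphere $g=\sqrt p\,s$ we have $Z_2=pf(s)$. Polar coordinates therefore give

$$p\,a^\top M_f(t_p)a=\frac{\int_0^\infty y^\gamma e^{-by/2}\pi_a(p,pu_p+y)\,dy}{\int_0^\infty y^\gamma e^{-by/2}\pi(p,pu_p+y)\,dy}.$$

The denominator is at least $c/p$ by Fatou's lemma. Hence (A.8) yields $\|pM_f(t_p)-Q'\|=O(p^{-1/2})$.

It remains to locate the spectrum of $Q'$. First, $\lambda_{\min}(Q')\ge\lambda_{\min}(Q)\ge(1+b)^{-2}-o(1)$. Second, the upper left block of $(\alpha_pI-b\tilde J)^{-1}$ is

$$Q+\frac{b^2Q\eta\eta^\top Q}{\alpha_p-b^2\eta^\top Q\eta}.$$

The denominator tends to one because $\eta^\top Q\eta\to1$. Thus $\lambda_{\max}(Q')\le(1-b)^{-2}+o(1)$, which proves the bound on $\kappa$.

Finally, $p^{-1}\log\det Q'\to-b^2/2$ by (A.4). So (A.5) and (A.6) give $p^{-1}\log t_p\to-b^2/4$. □

*Proof of Theorem 2.* The assumptions imply $p=O(\log n)$. Put $\varsigma=\{pd/(d+2)\}^{1/2}$. By Lemma 1, $H_n=\varsigma f+\text{constant}$ on the sphere, where $f$ has the form in Lemma 3 with

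$$J=W/\sqrt p+o_P(1),\qquad\eta=\zeta/\sqrt p+o_P(1).$$

The matrix $\tilde J$ is within $o_P(1)$ of $p^{-1/2}$ times a GOE matrix of order $p+1$. The first two conditions of Lemma 3 thus hold in probability, by the semicircle law and the convergence of the extreme eigenvalues to $\pm2$ (Anderson et al., 2010, Section 2.1). The third holds in probability by the independence of $\zeta$ and $W$ and Chebyshev's inequality.

By passing to subsequences, we may assume that these limits and those of Lemma 2, with $k_n=r/2$, hold almost surely. Note that $M_{H_n}(\varsigma^\gamma t)=M_f(t)$, and that $\log\varsigma$ and $\log(a_n/n^{1-\gamma/2})$ are $O(\log p)$.

Fix $b\in(0,b_T)$. Lemma 3(ii) gives $t=\exp\{-pb^2/4+o(p)\}$ with $\limsup\kappa(M_{H_n}(t))<T$. The upper restriction on $r$ gives $ta_n/r\to\infty$. By Lemma 2,

$$N\le k(t)=n^{1-\gamma/2}\exp\{-pb^2/4+o(p)\}.$$

Since $k(r/(2a_n))<r\le N\le k(t)$, we have $N=k(t')$ for some $t'\in[r/(2a_n),t]$. Lemma 2 then gives $\kappa(M_{H_n}(t'))\le T'$ eventually, for any fixed $T'>T$. By Lemma 3(i),

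$$N\ge n^{1-\gamma/2}\exp\{-pb_{T'}^2/4-o(p)\}.$$

Letting $b\uparrow b_T$ and $T'\downarrow T$ proves (5). □

*Proof of Theorem 3.* By Lemma 1, (A.2) applies w.h.p. to $(G_n,\xi_n)$. It gives $\lambda_n=O_P(1)$ and a unit vector $\hat s$, and the eigenvalues of $\lambda_nI-G_n$ are $\asymp_P1$. Work on an event of probability arbitrarily close to one on which these bounds hold with fixed constants. By (4),

$$D(z):=\ell(\hat s)-\ell(z)=(z-\hat s)^\top(\lambda_nI-G_n)(z-\hat s)+(\sqrt n+\lambda_n)(1-\|z\|^2).$$

For $0<\rho\le1$, the set $F_\rho=\{\|z\|\le1:D(z)\le\rho^2\}$ contains

$$\{\|s-\hat s\|\le c\rho,\ 1-\|z\|^2\le c\rho^2/\sqrt n\},$$

and it is contained in the same set with $C$ in place of $c$. Hence $nP(F_\rho)\asymp a_n\rho^{p-1+2\gamma}$.

From now on, let $\rho^2$ be the $r$th smallest $D(z_i)$, so that $\Gamma_r$ consists of the rows in $F_\rho$. By (A.1), $nP(F_\rho)=r\{1+o(1)\}$. Therefore $\rho\to0$ and $r\rho^2\asymp r_{\rm eff}$. With $x_0=A(\hat s-\bar z)$, it follows that

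$$X^*=\mathbf 1x_0^\top+\Xi,\qquad\|\Xi\|_F^2\le Cr_{\rm eff}.\tag{A.9}$$

This gives the order of the largest eigenvalue and the upper bound for the others.

For the lower bound, let $a$ be a unit vector and put

$$F'=F_\rho\cap\{|a^\top(z-\bar z)|\le\epsilon\rho\}.$$

If $|a^\top\hat s|>1/2$, this set is empty for large $n$. Otherwise, its directions lie in a cap of radius $C\rho$ on which $|a^\top s|\le3/4$, and in the slab $|a^\top(s-\bar z)|\le2\epsilon\rho$. This intersection has $\omega$-measure at most $C\epsilon\rho^{p-1}$. So $nP(F')\le C\epsilon r$.

For small fixed $\epsilon$, (A.1) gives $\#F'\le r/2$ for all $a$. Hence

$$\sum_{i\in\Gamma_r}\{a^\top(z_i-\bar z)\}^2\ge\epsilon^2\rho^2r/2,$$

which proves part 1.

For part 2, let $\Pi$ and $\Pi_S$ be the projections on the columns of $X^*$ and of its submatrix for $S$. Put $\Delta_S=\|(I-\Pi_S)X^*\beta\|^2$. By (2), $\|\Pi e\|=O_P(1)$ and $\|(I-\Pi)e\|^2=r\sigma^2\{1+o_P(1)\}$. Up to a term common to all models, the BIC of $S$ is therefore

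$$r\log\Big[1+\frac{\{\Delta_S^{1/2}+O_P(1)\}^2}{r\sigma^2\{1+o_P(1)\}}\Big]+\#S\log r.\tag{A.10}$$

If $S\supset S_0$, then $\Delta_S=0$. Otherwise, $\Delta_S\ge\lambda_{\min}(X^{*\top}X^*)\min_{j\in S_0}\beta_j^2$. The consistency statement follows from part 1 and the inequality $r\log(1+x/r)\ge\min(x,r)\log2$.

By rotation invariance, $\hat s$ is uniform on the sphere, given that it is defined. Hence every coordinate of $x_0$ is $\asymp_P1$ in absolute value. Approximate $X^*\beta$ by $x_0^\top\beta/x_{01}$ times the first column of $X^*$. By (A.9), this gives $\Delta_{\{1\}}=O_P(r_{\rm eff}\|\beta\|^2)$. If this is $o_P(\log r)$ and $\#S_0\ge2$, then (A.10) shows that $\{1\}$ has a smaller BIC than $S_0$ w.h.p.

For part 3, condition on $X$. The covariance in (2) is at least $\sigma^2(1-r/n)I$, and $\|\Xi\|_F\to0$ in probability. Under either candidate $S$, the law of $Y^*$ is therefore within $o_P(1)$ in total variation of the law of $\mathbf 1x_0^\top\beta+e$.

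The latter is obtained by a common randomization from $x_0^\top\beta\sim\mathcal N(0,\sigma_f^2\|x_{0,S}\|^2)$. The two variances have a ratio $\asymp_P1$. So the expected total variation distance between the two laws of $Y^*$ stays bounded away from one, which proves the claim. □

*Proof of Theorem 4.* By Theorem 1 and Lemma 2, w.h.p. $N>r$, and the rows in $\Gamma_N$ have norm $1-o_P(1)$ uniformly. Thus $\bar K=nK(\Gamma_N)/(dN)$ has trace $1+o_P(1)$. By (1),

$$\kappa(K(\Gamma_N))<T\le\kappa(K(\Gamma_{N-1})).$$

The first inequality keeps the eigenvalues of $\bar K$ away from zero. Removing one row changes $\bar K$ by $O_P(1/N)$, so the second gives $\kappa(\bar K)\to T$.

Simple random sampling of bounded vectors gives $nK(\Gamma)/(dr)=\bar K+O_P(r^{-1/2})$. Similarly, $nK(\Gamma_{\rm u})/r=I+o_P(1)$. By (2), for either set,

$$\mathrm{MSPE}=\sigma^2n^{-1}\operatorname{tr}(K^{-1})\{1+O(r/n)\}.$$

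The ratio in (6) is therefore $\operatorname{tr}(\bar K^{-1})/(pd)+o_P(1)$. Apply the Cauchy–Schwarz inequality with the two extreme eigenvalues grouped together:

$$\operatorname{tr}(\bar K)\operatorname{tr}(\bar K^{-1})\ge\{p-2+\kappa(\bar K)^{1/2}+\kappa(\bar K)^{-1/2}\}^2.$$

This proves (6). For $T\ge7$, we have $T^{1/2}+T^{-1/2}>3$, and $(p+1)^2>p(p+2)$. □

*Proof of Theorem 5.* Set $1/q=0$ in cases (a) and (b), and put $v=ER^2/p$. Define

$$w_i=\log R_i^2+E_i/q,\qquad\hat w_i=\log(nvh_{ii})+E_i/q.$$

The set $\Gamma$ consists of the $r$ largest $\hat w_i$. By the fourth moment condition, uniformly in $i$,

$$(nvh_{ii})^{1/2}=R_i\{1+O_P(n^{-1/2})\}+O_P(n^{-1/2}).\tag{A.11}$$

Also $\max_iE_i/q=o_P(1)$, and $V_r\ge cr$ w.h.p. In all three cases $\max_iR_i^2=o_P(V_r)$. For (a), this follows from $\max_iR_i^2=o_P(\sqrt n)$, and for (b) it follows from $R\le1$.

Choose $t_n$ with $P(w_1>t_n)=r/n$. This sequence is bounded below. For every fixed real $y$,

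$$(n/r)\,P(w_1>t_n+y/\sqrt n)\to1.\tag{A.12}$$

In case (a), the error is $O(\sqrt n/r)$. In case (b), we have $P(w_1>-\epsilon)\sim c\epsilon^\gamma$ and $|t_n|\asymp(r/n)^{1/\gamma}\gg n^{-1/2}$. In case (c), the exponential law gives $P(w_1>t-\delta)\le e^{q\delta}P(w_1>t)$ for all $t$ and all $\delta>0$.

Choose $y_n\to\infty$ so slowly that $y_n=o(\sqrt n)$ and (A.12) holds with $y=\pm y_n$. Put $F_\pm=\{i:w_i>t_n\pm y_n/\sqrt n\}$. Both sets have $r\{1+o_P(1)\}$ elements. By (A.11), w.h.p.

$$F_+\subset\{i:\hat w_i>t_n\}\subset F_-.$$

The middle set either contains $\Gamma$ or is contained in it. Hence $\#(\Gamma\triangle F_+)=o_P(r)$.

W.h.p., each row of $\Gamma\triangle F_+$ is preceded by at least $r/2$ rows in the ordering by $w$ or in the ordering by $\hat w$. By (A.11), these rows satisfy $R_i^2=O_P(V_r/r)$ uniformly. Their total contribution is therefore $o_P(V_r)$.

With $k=\#F_+$, we have

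$$e^{-\max_iE_i/q}\,V_k\le\sum_{i\in F_+}R_i^2\le V_k,$$

and $V_k/V_r\to1$ in probability because $k\mapsto V_k$ is concave. Given the radii and the $E_i$, the directions in $F_+$ are independent and uniform. The conditional mean squared Frobenius deviation of $\sum_{F_+}z_iz_i^\top$ from its conditional mean is at most $\sum_{F_+}R_i^4=o_P(V_r^2)$. Thus

$$\sum_{i\in\Gamma}z_iz_i^\top=(V_r/p)\{I+o_P(1)\}.$$

Centering changes the left side by $o_P(V_r)$, and $\hat\Sigma\to vI$ in probability. Finally, (A.11) gives $nv\sum_{i\le r}h_{(ii)}=V_r\{1+o_P(1)\}$. This proves (7). □
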